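# The Robustness Radius in Markov Decision Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *robustness radius* of an optimal strategy is the largest error in the payoffs, transitions and discounting that leaves the strategy optimal. Oren and Solan proved that in a finite stationary problem the radius is positive exactly when the optimal strategy is unique, and they left its determination open. We characterize the radius in every decision problem, and prove that in finite stationary problems with rational data it is an algebraic number that can be computed exactly in polynomial time. If the errors may depend on the history only through the stage and the current state, then comparing the radius with a given number is undecidable.

**Keywords:** Markov decision problems, robustness radius, linear programming, undecidability.

## 1 Introduction

A decision maker who solves an estimated model wants to know how accurate the estimates have to be. Consider a retailer who derives an ordering rule from a stationary model of demand. True demand drifts over time, and it may also react to past shortages. It is of limited use to learn that the rule survives sufficiently small errors: the retailer needs to know whether it survives errors of one percent.

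Oren and Solan [9] proved that an optimal strategy of a finite stationary problem stays optimal under all small history-dependent perturbations if and only if there is no other optimal strategy. Their proof gives a lower bound on the size of the tolerated perturbations, and they posed the determination of the exact size, the robustness radius, as an open problem. Tan and Hartman [15] studied the sensitivity of optimal strategies to stationary and nonstationary errors in the payoffs. When the transitions are uncertain too, and the unknown problem is stationary, it is coNP-hard to verify a bound on the loss of a given strategy [1, 13].

In this note we solve the problem of Oren and Solan. We give a formula for the largest loss of a strategy under perturbations of a given size, which holds in every decision problem with countably many states and actions. It determines the radius, and it extends the theorem of [9] to nonstationary problems. In the finite stationary case we compute the radius exactly in polynomial time, with no restriction on the discounting. We then show that the dependence of the errors on the history is essential for this algorithm. For errors that only drift over time, no algorithm can compare the radius with a given number, even in problems with 158 states.

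## 2 The Model and the Main Results

We use the model of [9], except that the set of states $S$ and the nonempty sets of actions $(A_s)_{s\in S}$ may be countable. A problem is *finite* if all these sets are finite. To avoid trivialities, we assume that some state has at least two actions. A *history* is a sequence $h^n=(s^1,a^1,\dots,s^n)$ with $a^k\in A_{s^k}$. The set of probability distributions over $S$ is $\Delta(S)$.

**Definition 1** *A* decision problem *$\mathcal P=(q,r,\lambda)$ specifies, for every history $h$ and every action $a$ available at $h$, a transition $q(h,a)\in\Delta(S)$, a payoff $r(h,a)\in\mathbb R$, and a discounting $\lambda(h)\in(0,1)$. The function $r$ is bounded. The problem is* stationary *if these data depend on $h$ only through its last state.*

A *strategy* $\sigma$ selects an available action at each history. It is *stationary* if the selection depends only on the last state. Its payoff at $h^n$ is
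$$\gamma(h^n,\sigma):=\mathbf E_{h^n,\sigma}\Big[\sum_{m\ge n}\lambda(h^m)r(h^m,a^m)\prod_{n\le k<m}(1-\lambda(h^k))\Big].$$
It is convenient to read $\lambda(h)$ as the probability that the play terminates at $h$, with terminal payoff $r(h,a)$. A play that never terminates pays $0$. Thus $|\gamma|\le\|r\|_\infty$, and for $a=\sigma(h)$,
$$\gamma(h,\sigma)=\lambda(h)r(h,a)+(1-\lambda(h))\sum_{s}q(h,a)[s]\,\gamma((h,a,s),\sigma).\tag{1}$$
The *value* is $v(h):=\sup_\sigma\gamma(h,\sigma)$, and a strategy is *optimal* if it attains the value at every history.

The distance $d(\mathcal P,\widehat{\mathcal P})$ is the supremum, over all $h$ and $a$, of
$$|\lambda(h)-\widehat\lambda(h)|,\qquad |r(h,a)-\widehat r(h,a)|,\qquad \|q(h,a)-\widehat q(h,a)\|_\infty .$$
Let $\mathcal B_\delta$ be the set of decision problems whose distance from $\mathcal P$ is at most $\delta$. A hat marks quantities that refer to $\widehat{\mathcal P}$.

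**Definition 2** *Fix $\mathcal P$ and a strategy $\sigma$. For $\delta,\varepsilon\ge0$ set*
$$L(\delta):=\sup_{\widehat{\mathcal P}\in\mathcal B_\delta}\ \sup_h\big(\widehat v(h)-\widehat\gamma(h,\sigma)\big),\qquad \rho_\varepsilon:=\sup\{\delta\ge0: L(\delta)\le\varepsilon\},$$
*where $\sup\emptyset=0$. The* robustness radius *of $\sigma$ is $\rho:=\rho_0$. The strategy is* robust *if $\rho>0$.*

The function $L$ is nondecreasing. In this notation the main result of [9] reads as follows.

**Theorem 1 (Oren and Solan)** *In a finite stationary problem, $\rho>0$ if and only if $\sigma$ is the only optimal strategy.*

The next example shows that the radius can be much smaller than the differences between the stage payoffs.

**Example 1** *There is one state, there are two actions with payoffs $1$ and $0$, and the discounting is a constant $\lambda$.*

The first action has the higher stage payoff under all errors below $1/2$. Nevertheless, we will see that $\rho=\lambda/3$, because a perturbation can reward one use of the second action at all later stages.

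To describe the radius in general, we define the optimistic value of the problem and the pessimistic payoff of $\sigma$:
$$u_\delta(h):=\sup_{\widehat{\mathcal P}\in\mathcal B_\delta}\widehat v(h),\qquad w_\delta(h):=\inf_{\widehat{\mathcal P}\in\mathcal B_\delta}\widehat\gamma(h,\sigma).$$
Such quantities are standard in robust dynamic programming [2, 3, 8]. Set
$$\Lambda_\delta(h):=[\lambda(h)-\delta,\lambda(h)+\delta]\cap[0,1],\qquad Q_\delta(h,a):=\{p\in\Delta(S):\|p-q(h,a)\|_\infty\le\delta\},$$
$$U_\delta(h,a):=\sup_{p\in Q_\delta(h,a)}\sum_sp[s]u_\delta(h,a,s),\qquad W_\delta(h):=\inf_{p\in Q_\delta(h,\sigma(h))}\sum_sp[s]w_\delta(h,\sigma(h),s).$$
For $a\ne\sigma(h)$ define
$$\Gamma_\delta(h,a):=\max_{l\in\Lambda_\delta(h)}\Big\{l\big(r(h,a)-r(h,\sigma(h))+2\delta\big)+(1-l)\big(U_\delta(h,a)-W_\delta(h)\big)\Big\}.$$

The following two theorems determine the radius.

**Theorem 2** *For every decision problem, every strategy $\sigma$, and every $\delta\ge0$,*
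$$L(\delta)=\max\Big\{0,\ \sup_{h,\ a\ne\sigma(h)}\Gamma_\delta(h,a)\Big\}.$$
*In particular, $\rho$ is the supremum of the numbers $\delta$ such that $\Gamma_\delta(h,a)\le0$ for all $h$ and all $a\neq\sigma(h)$.*

**Theorem 3** *Let $\mathcal P$ be a finite stationary problem with rational data, let $\sigma$ be a stationary strategy, and let $\varepsilon\ge0$ be rational. Then $\rho_\varepsilon$ is an algebraic number of degree at most $4|S|+2$. Its minimal polynomial, and a rational interval that isolates it from the other roots, can be computed in time polynomial in the binary length of $(\mathcal P,\sigma,\varepsilon)$.*

In Example 1, for $\delta<\lambda$ we have $u_\delta=1+\delta$ and $w_\delta=1-\delta$. Hence $\Gamma_\delta=3\delta-\lambda$, and $\rho=\lambda/3$.

Discarding an action by comparing upper and lower bounds is a classical sufficient test, which goes back to MacQueen [5]. Theorem 2 shows that for history-dependent errors a test of this type is also necessary.

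**Proof of Theorem 2.** We first show that for $a\ne\sigma(h)$,
$$\Gamma_\delta(h,a)=\sup\big\{\widehat\gamma(h,\tau)-\widehat\gamma(h,\sigma):\ \widehat{\mathcal P}\in\mathcal B_\delta,\ \tau(h)=a\big\}.\tag{2}$$
By (1), each difference on the right is at most $\Gamma_\delta(h,a)$.

For the converse, fix $\eta>0$, $l\in\Lambda_\delta(h)\cap(0,1)$, $p\in Q_\delta(h,a)$ and $p'\in Q_\delta(h,\sigma(h))$. For every $s$, choose a problem in $\mathcal B_\delta$ and a strategy whose payoff at $(h,a,s)$ exceeds $u_\delta(h,a,s)-\eta$. Choose also a problem in $\mathcal B_\delta$ in which the payoff of $\sigma$ at $(h,\sigma(h),s)$ is below $w_\delta(h,\sigma(h),s)+\eta$.

The payoff at a history depends only on the data at that history and at its extensions. No two of the histories $(h,a,s)$ and $(h,\sigma(h),s)$, $s\in S$, have a common extension. We can therefore paste all the chosen problems into one problem $\widehat{\mathcal P}\in\mathcal B_\delta$, and all the chosen strategies into one strategy $\tau$ with $\tau(h)=a$. At $h$ itself we use the discounting $l$, the transitions $p$ and $p'$, and the payoffs $r(h,a)+\delta$ and $r(h,\sigma(h))-\delta$. Now apply (1), let $\eta\to0$, and take the supremum over $l,p,p'$. Since $\Lambda_\delta(h)\cap(0,1)$ is dense in $\Lambda_\delta(h)$, this proves (2).

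By (2), $L(\delta)\ge\Gamma_\delta(h,a)$, and clearly $L(\delta)\ge0$. For the upper bound, fix $\widehat{\mathcal P}\in\mathcal B_\delta$, a history $h$ and a strategy $\tau$. Starting at $h$, the plays under $\tau$ and $\sigma$ have the same law until the first history $h'$ with $\tau(h')\ne\sigma(h')$. Let $\alpha(h')$ be the probability that the play reaches $h'$ without terminating and that $h'$ is this first disagreement. Then $\sum_{h'}\alpha(h')\le1$, and
$$\widehat\gamma(h,\tau)-\widehat\gamma(h,\sigma)=\sum_{h'}\alpha(h')\big(\widehat\gamma(h',\tau)-\widehat\gamma(h',\sigma)\big)\le\sum_{h'}\alpha(h')\,\Gamma_\delta(h',\tau(h')).$$
The result follows. ∎

Theorem 2 identifies the condition that replaces uniqueness in nonstationary problems. Define the *gap* of $\sigma$ by $g:=-\sup_{h,\,a\ne\sigma(h)}\Gamma_0(h,a)$. By (2), this is the infimum of the losses in $\mathcal P$ from departing from $\sigma$, each measured at the history where the departure occurs.

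**Corollary 1** *Suppose that $\lambda_*:=\inf_h\lambda(h)>0$, and that each $q(h,a)$ is supported by at most $k$ states. Then $\sigma$ is robust if and only if $g>0$, and in this case*
$$\min\Big\{1,\frac{g}{2K}\Big\}\le\rho\le\frac g2,\qquad\text{where }K:=\frac{1+2(k+1)(\|r\|_\infty+1)}{\lambda_*}.$$

**Proof.** Let $\delta\le1$ and $\widehat{\mathcal P}\in\mathcal B_\delta$. For any strategy, (1) gives, with the arguments omitted,
$$\widehat\gamma-\gamma=(\widehat\lambda-\lambda)(\widehat r-\widehat q\cdot\widehat\gamma)+\lambda(\widehat r-r)+(1-\lambda)\big[(\widehat q-q)\cdot\widehat\gamma+q\cdot(\widehat\gamma-\gamma)\big].$$
Here $\|\widehat q-q\|_1=2\sum_s(q[s]-\widehat q[s])^+\le2k\delta$. Hence $\|\widehat\gamma-\gamma\|_\infty\le\lambda_*K\delta+(1-\lambda_*)\|\widehat\gamma-\gamma\|_\infty$, that is,
$$\|\widehat\gamma-\gamma\|_\infty\le K\delta.\tag{3}$$
By (2), $\Gamma_\delta\le\Gamma_0+2K\delta$.

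On the other hand, for any $\delta\ge 0$ we may add $\delta$ to all payoffs from $(h,a)$ on, and subtract $\delta$ from all payoffs from $(h,\sigma(h))$ on. The play terminates almost surely, so $\Gamma_\delta\ge\Gamma_0+2\delta$. The claims now follow from Theorem 2. ∎

For an optimal strategy of a finite stationary problem, $\Gamma_0$ takes finitely many values, and all of them are negative exactly when the optimal strategy is unique. Thus Theorem 1 is a special case of Corollary 1.

For the rest of this section, $\mathcal P$ is finite and stationary and $\sigma$ is stationary. Then $u_\delta$, $w_\delta$ and $\Gamma_\delta$ depend on the history only through its last state. The pasting argument used for (2) gives
$$u_\delta(s)=\max_{a\in A_s,\ l\in\Lambda_\delta(s),\ p\in Q_\delta(s,a)}\big\{l(r(s,a)+\delta)+(1-l)\,p\cdot u_\delta\big\}.\tag{4}$$
The vector $w_\delta$ satisfies the same equation with a minimum, with $a=\sigma(s)$, and with $r(s,a)-\delta$ in place of $r(s,a)+\delta$.

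The radius may exceed $\min_s\lambda(s)$. In that range a perturbation may be able to postpone termination forever, and (4) may have many solutions. To prove Theorem 3 we need to single out the correct one. Set $Z_0:=S$ and
$$Z_{j+1}:=\{s\in Z_j:\ \lambda(s)\le\delta,\text{ and }p[Z_j]=1\text{ for some }a\in A_s\text{ and }p\in Q_\delta(s,a)\}.$$
This decreasing sequence stabilizes at $Z:=Z_{|S|}$.

**Theorem 4** *The vector $u_\delta$ is the coordinatewise least $x\in\mathbb R^S$ that satisfies*
$$x\ge0\text{ on }Z,\qquad x(s)\ge l(r(s,a)+\delta)+(1-l)\,p\cdot x\tag{5}$$
*for all $s\in S$, $a\in A_s$, $l\in\Lambda_\delta(s)$ and $p\in Q_\delta(s,a)$.*

**Proof.** Starting in $Z$, suitable actions and perturbed transitions keep the play in $Z$. There we may take $\widehat\lambda(h^n)=\min\{\lambda(s^n),\eta2^{-n}\}$, so that the play terminates with probability at most $\eta$. Letting $\eta\to0$ shows that $u_\delta\ge0$ on $Z$. By (4), $u_\delta$ satisfies (5).

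Now let $x$ satisfy (5). Fix $\widehat{\mathcal P}\in\mathcal B_\delta$, a strategy $\tau$ and an initial state $s$, and let $T$ be the stage of termination. Iterating (5) yields
$$x(s)\ge\mathbf E\big[\widehat r(h^T,a^T)\mathbf 1_{\{T<n\}}\big]+\mathbf E\big[x(s^n)\mathbf 1_{\{T\ge n\}}\big].\tag{6}$$
By compactness there is $c\in(0,1]$ with the following property. Every $s'\in Z_j\setminus Z_{j+1}$ satisfies either $\lambda(s')-\delta\ge c$, or $p[S\setminus Z_j]\ge c$ for all $a\in A_{s'}$ and $p\in Q_\delta(s',a)$. By induction on $j$, from a state outside $Z_j$ the play terminates within $j$ stages with probability at least $c^j$. Therefore
$$\mathbf P(T\ge n,\ s^n\notin Z)\le c^{-|S|}\,\mathbf P(n\le T<n+|S|)\longrightarrow0 .$$
Since $x\ge0$ on $Z$, the last term in (6) has a nonnegative lower limit. Hence $x(s)\ge\widehat\gamma(s,\tau)$, and so $x\ge u_\delta$. ∎

We also use the following result of Kannan, Lenstra and Lovász [4]. Suppose that an algebraic number has degree at most $m$, and that the coefficients of its minimal polynomial over $\mathbb Z$ have at most $B$ bits. Then this polynomial can be found in time polynomial in $m$ and $B$, given $m$, $B$, and an approximation of the number to $O(m^2+mB)$ binary places.

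**Proof of Theorem 3.** *Step 1: a linear system.* Apply Theorem 4 to the problem in which $\sigma(s)$ is the only action at $s$ and the payoffs are $-r$. Its optimistic value is $-w_\delta$. Denoting its set $Z$ by $Z'$, we find that $w_\delta$ is the greatest $y\in\mathbb R^S$ that satisfies
$$y\le0\text{ on }Z',\qquad y(s)\le l(r(s,\sigma(s))-\delta)+(1-l)\,p'\cdot y\tag{7}$$
for all $s$, $l\in\Lambda_\delta(s)$ and $p'\in Q_\delta(s,\sigma(s))$. Consider in addition the inequalities
$$l\big(r(s,a)-r(s,\sigma(s))+2\delta\big)+(1-l)(p\cdot x-p'\cdot y)\le\varepsilon\tag{8}$$
for all such $s,l,p'$, all $a\ne\sigma(s)$, and all $p\in Q_\delta(s,a)$.

By Theorem 2, $L(\delta)\le\varepsilon$ if and only if $(u_\delta,w_\delta)$ satisfies (8). The left side of (8) is nondecreasing in $x$ and nonincreasing in $y$. Consequently,
$$L(\delta)\le\varepsilon\iff\text{the system (5), (7), (8) has a solution }(x,y).\tag{9}$$

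*Step 2: for rational $\delta$, condition (9) can be decided in polynomial time.* For $Y\subseteq S$, some $p\in Q_\delta(s,a)$ satisfies $p[Y]=1$ if and only if
$$q(s,a)[t]\le\delta\ \text{ for all }t\notin Y,\qquad\text{and}\qquad q(s,a)[S\setminus Y]\le\delta|Y|.\tag{10}$$
Thus $Z$ and $Z'$ can be computed in polynomial time.

It suffices to impose the inequalities at the two endpoints of each $\Lambda_\delta(s)$. We eliminate $p$ and $p'$ by duality, as is done for uncertain transitions in [8, 10]. Set $\underline q[t]:=(q(s,a)[t]-\delta)^+$ and $\overline q[t]:=q(s,a)[t]+\delta$. Then
$$\max_{p\in Q_\delta(s,a)}p\cdot x=\min\Big\{\mu+\sum_t\nu_t:\ \nu_t\ge\underline q[t](x(t)-\mu),\ \ \nu_t\ge\overline q[t](x(t)-\mu)\text{ for all }t\Big\}.$$
In (5), (7) and (8), the terms $\max_p p\cdot x$ and $\max_{p'}p'\cdot(-y)$ appear on the smaller side of an inequality, with nonnegative coefficients. Each can therefore be replaced by $\mu+\sum_t\nu_t$, with its own variables $\mu,\nu$ and the displayed constraints. The result is a linear program of polynomial size, whose feasibility can be decided in polynomial time [12].

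If $\delta\ge1$, the choice $l=1$ gives $\Gamma_\delta\ge2\delta-2\|r\|_\infty$. Hence $\rho_\varepsilon\le1+\|r\|_\infty+\varepsilon$. Bisection now approximates $\rho_\varepsilon$ to within $2^{-N}$ in time polynomial in $N$ and the input length.

*Step 3: the degree and the coefficients.* Call $0$, $1$ and $\lambda(s)\pm\delta$ the *candidates* for $l$. A *candidate* for $p$ is a vector whose coordinates sum to $1$, and in which every coordinate $t$ except one is chosen from $0$ and $q(s,a)[t]\pm\delta$. There are finitely many candidates, and each is an affine function of $\delta$. For every $\delta$ they include all extreme points of $\Lambda_\delta(s)$ and of $Q_\delta(s,a)$.

Write down the inequalities (5), (7) and (8) for all candidates, together with $x(s)\ge0$ and $y(s)\le0$ for all $s$, each in the form "linear function $\le$ constant". Let $E(\delta)$ be the augmented matrix of this list, with the extra row $(0,\dots,0,-1)$. It has $2|S|+1$ columns, and its entries are polynomials in $\delta$ of degree at most $2$.

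For each $\delta$, the system in (9) is equivalent to a sublist of these inequalities. The sublist is determined by $Z$, by $Z'$, and by which candidates lie in the sets $\Lambda_\delta(s)$ and $Q_\delta(s,a)$. By (10) and the definitions of these sets, it is determined by the signs of finitely many affine functions of $\delta$.

By Farkas' lemma and Carathéodory's theorem, a sublist is infeasible if and only if $(0,\dots,0,-1)$ is a nonnegative combination of linearly independent rows of the sublist. By Cramer's rule, whether this happens is determined by the signs of the minors of $E(\delta)$.

Let $\mathcal F$ be the finite family of these affine functions and minors, omitting those that vanish identically. If $\rho_\varepsilon>0$, then the truth value of (9) is not constant near $\rho_\varepsilon$, so $\rho_\varepsilon$ is a root of a member of $\mathcal F$. Every member has degree at most $4|S|+2$.

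Let $D$ be a common denominator of the input numbers. The affine functions and the entries of $E(\delta)$, multiplied by $D^2$, have integer coefficients of polynomial length. The minors have order at most $2|S|+1$, so after clearing denominators their coefficients have polynomial length as well. An integer factor of an integer polynomial $F$ has coefficients at most $2^{\deg F}\|F\|_2$ in absolute value [7]. We thus have an explicit polynomial bound on the length of the minimal polynomial of $\rho_\varepsilon$, which holds trivially if $\rho_\varepsilon=0$.

The algorithm does not construct $\mathcal F$. It runs the bisection of Step 2 and applies [4]. Distinct roots of the resulting polynomial are at least $2^{-N}$ apart for some polynomially bounded $N$, so further bisection gives an isolating interval. ∎

The bound on the degree has the correct order of magnitude.

**Example 2** *Let $n\ge1$, $S=\{0,1,\dots,n,\top,*\}$ and $\lambda=1/2$. The states $0$ and $\top$ are absorbing, with payoffs $0$ and $1$. Each state $k\in\{1,\dots,n\}$ pays $1$ and leads to $k-1$. Only the state $*$ has two actions. The action of $\sigma$ pays $1$ and leads to $n$. The other action pays $1-G$, where $G$ is a positive integer, and leads to $\top$.*

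For $\delta<1/2$ put $x:=1/2-\delta$ and $\beta:=(1-x)(1/2+x)$. The maximum of $u_\delta$ is $u_\delta(\top)=1+\delta$, and the minimum of $w_\delta$ is $w_\delta(0)=-\delta$. The equation for $w_\delta$ reads $w_\delta(k)+\delta=x+\beta(w_\delta(k-1)+\delta)$. Substitution gives
$$\Gamma_\delta=2-x\Big(2+G+\sum_{j=0}^n\beta^j\Big).$$
This is negative at $x=1/2$ and positive near $x=0$, so $1/2-\rho$ is one of its roots. As a polynomial in $(G,x)$ it is irreducible, because it is linear in $G$ with coprime coefficients. By Hilbert's irreducibility theorem, it remains irreducible over $\mathbb Q$ for infinitely many positive integers $G$. For these, $\rho$ has degree $2n+1=2|S|-5$.

## 3 Perturbations that Depend on the Stage

The proof of Theorem 2 uses perturbations that remember an earlier action. We now consider errors that cannot do so.

**Definition 3** *A decision problem is* stage-dependent *if its data depend on $h^n$ only through $n$ and $s^n$. The radius $\rho^{\rm st}$ is defined like $\rho$, with $\mathcal B_\delta$ restricted to stage-dependent problems.*

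Clearly $\rho\le\rho^{\rm st}$, and in Example 1 we have $\rho^{\rm st}=1/2$. The necessity of uniqueness in Theorem 1 is proved in [9] by changing one payoff at the first stage. Hence, in a finite stationary problem, $\rho^{\rm st}$ is also positive exactly when $\sigma$ is the unique optimal strategy. Although the two radii vanish together, Theorem 3 has no analog for $\rho^{\rm st}$.

**Theorem 5** *Let $b:=1/156$ and $\delta:=b^2$. Consider stationary problems with rational data, $158$ states, constant discounting $\lambda=1-b$, and a unique optimal strategy. It is undecidable whether this strategy satisfies $\rho^{\rm st}\ge\delta$. This holds even if one state has two actions and all other states have one.*

We reduce from the emptiness problem for probabilistic automata, in the following form [11, Theorem 1(c)].

**Theorem 6 (Rote)** *Given rational stochastic $18\times18$ matrices $M_+,M_-$ and a rational probability row vector $\pi$, it is undecidable whether there are $k\ge0$ and signs $\theta_1,\dots,\theta_k$ such that the first coordinate of $\pi M_{\theta_1}\cdots M_{\theta_k}$ exceeds $1/18$.*

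Reductions from this problem are known for partially observed decision problems [6], and for uncertainty that is coupled across states [14]. In our setting the strategy is given, and the errors at different states are chosen independently. The main task is to make it unprofitable for a perturbation to use different letters $\theta$ at different states in the same stage.

**Proof of Theorem 5.** We identify the signs $\pm$ with $\pm1$, and write $\mathbf 1$ for a column of ones. Set
$$n:=36,\qquad\kappa_\pm:=\delta(b\mp\delta),\qquad\kappa:=\delta(b^2-\delta^2),\qquad\eta:=\kappa/n<\delta^2,$$
$$\omega:=2\delta(\lambda+4),\qquad\omega':=2\delta(\lambda+3).$$

*Step 1: normalizing the automaton.* Let $f$ be the first unit column vector minus $\mathbf 1/18$. Theorem 6 asks whether there is a *positive word*, that is, a word with $\pi M_{\theta_1}\cdots M_{\theta_k}f>0$. Replace $\pi$, $M_\theta$ and $f$ by
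$$(\pi,-\pi),\qquad\begin{pmatrix}M_\theta&-M_\theta\\-M_\theta&M_\theta\end{pmatrix},\qquad\begin{pmatrix}f\\-f\end{pmatrix}.$$
This multiplies the product by $2^{k+1}$. Then multiply each of these vectors and matrices by $\eta$. The positive words are unchanged, the dimension is $n$, all entries are at most $\eta$ in absolute value, and
$$\pi\mathbf 1=0,\qquad M_\theta\mathbf 1=0,\qquad\mathbf 1^TM_\theta=0,\qquad\mathbf 1^Tf=0.\tag{11}$$
Passing to zero sums, and then adding a uniform distribution as we do below, is a device of Turakainen [16].

*Step 2: the decision problem.* For each $i\in\{1,\dots,n,\mathsf c,\mathsf d,\mathsf o,\mathsf m\}$ there is a pair of states $(i,+)$ and $(i,-)$. The pairs $1,\dots,n$ simulate the automaton, $\mathsf o$ starts the word, and $\mathsf d$ ends it. The pairs $\mathsf c$ and $\mathsf m$ penalize inconsistent letters.

The two states of the pair $\mathsf m$ are called *middle*, and the $78$ states of the other pairs are called *low*. There are also $78$ *high* states, one of which is denoted $s^*$. The high states are absorbing and pay $-\delta$. The middle states pay $-3$. The low states pay $-4$, except that $r(\mathsf d,\pm):=-4\pm\omega/(2\lambda)$.

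Let $q_0$ be the distribution that gives probability $b$ to each low and each high state. Let $e\in\mathbb R^S$ equal $1$ on the high states, $-1$ on the low states, and $0$ on the middle states. Let $\mathbf 1_s$ be the unit vector of the state $s$. For $i\ne\mathsf c$ set
$$q(i,\theta):=q_0+\sum_{j\in\{1,\dots,n,\mathsf d\}}\Big(\frac{\theta C_{ij}}{2b}+\frac{D_{ij}}{2\delta}\Big)\big(\mathbf 1_{(j,+)}-\mathbf 1_{(j,-)}\big).\tag{12}$$
Here, for $i,j\in\{1,\dots,n\}$,
$$C_{ij}:=\tfrac12(M_++M_-)_{ij},\quad D_{ij}:=\tfrac12(M_+-M_-)_{ij},\quad C_{i\mathsf d}:=f_i,\quad C_{\mathsf oj}:=\pi[j],\quad C_{\mathsf mj}:=\eta,$$
and all other coefficients are $0$. For the remaining pair set
$$q(\mathsf c,\pm):=q_0\mp\delta e+\delta\big(\mathbf 1_{(\mathsf m,+)}+\mathbf 1_{(\mathsf m,-)}\big)+\kappa_\pm\mathbf 1_{(\mathsf c,\pm)}-(2\delta+\kappa_\pm)\mathbf 1_{s^*}.$$

So far every state has one action. Let $\sigma$ be the strategy that plays these actions. We add a second action at $(\mathsf c,-)$, with transition
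$$q':=q(\mathsf c,+)+\delta\big(\mathbf 1_{(\mathsf o,+)}-\mathbf 1_{(\mathsf o,-)}\big)$$
and payoff $-4-G$. The number $G$ is fixed in Step 5.

All the transitions out of low and middle states are probability vectors within $4\delta$ of $q_0$ in the supremum norm. In particular, they give probability at least $\delta$ to every low and every high state.

*Step 3: the extreme perturbations.* Fix a stage-dependent $\widehat{\mathcal P}\in\mathcal B_\delta$ and a stage $N$. For $t\ge0$ we refer to stage $N+1+t$ as *time* $t$. Let $\gamma_t\in\mathbb R^S$ be the vector of payoffs of $\sigma$ in $\widehat{\mathcal P}$ from time $t$, and set
$$z_t(i):=\gamma_t(i,+)-\gamma_t(i,-),\qquad x_t:=(z_t(1),\dots,z_t(n))^T.$$
Under $\sigma$ all perturbed stage payoffs lie in $[-5,0]$, so the same holds for the coordinates of $\gamma_t$. Since $1-\widehat\lambda\le b+\delta$, the number $\gamma_t(s)$ is within $0.1$ of $-4$, $-3$ or $0$, according as $s$ is low, middle or high.

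Let $q$ be a transition out of a low or middle state, and let $p$ range over the distributions with $\|p-q\|_\infty\le\delta$. We claim that the maximum and the minimum of $p\cdot\gamma_t$ are
$$\begin{aligned}&q\cdot\gamma_t\pm\delta\,e\cdot\gamma_t&&\text{if $q$ is one of the vectors (12),}\\&q\cdot\gamma_t\pm\delta\big(e\cdot\gamma_t+|z_t(\mathsf m)|\big)&&\text{if $q$ is $q(\mathsf c,+)$, $q(\mathsf c,-)$ or $q'$.}\end{aligned}\tag{13}$$
Indeed, $(p-q)\cdot\gamma_t=\sum_s(p-q)[s](\gamma_t(s)-\mu)$ for every $\mu$, and there are equally many low and high states.

In the first case, $(p-q)[s]\ge0$ at the middle states. Bounding term by term, with $\mu=-1$ for the maximum and $\mu=-3.5$ for the minimum, gives the stated bounds. They are attained at $p=q\pm\delta e$. In the second case, take $\mu$ to be the average of $\gamma_t$ over the two middle states. The bounds are attained at
$$p=q\pm\delta\Big(e+\operatorname{sgn}(z_t(\mathsf m))\big(\mathbf 1_{(\mathsf m,+)}-\mathbf 1_{(\mathsf m,-)}\big)\Big).\tag{14}$$

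Every $p$ considered here is within $5\delta$ of $q_0$, so $p\cdot\gamma_t\ge-2.1-158\cdot25\delta>-2.5$. This exceeds $r(s)+\delta$ for every low or middle state $s$. For these states, (1) therefore gives
$$\begin{aligned}\gamma_t(s)&\le(\lambda-\delta)(r(s)+\delta)+(b+\delta)\max_pp\cdot\gamma_{t+1},\\ \gamma_t(s)&\ge(\lambda+\delta)(r(s)-\delta)+(b-\delta)\min_pp\cdot\gamma_{t+1}.\end{aligned}\tag{15}$$

We say that the pair $i$ is *pushed in direction $\theta$* at time $t$ if the data at $(i,\theta)$ are those of the upper bound in (15), and the data at $(i,-\theta)$ are those of the lower bound. For $i\ne\mathsf c$ these data do not depend on $\gamma_{t+1}$.

*Step 4: inequalities for the differences.* Let $i\ne\mathsf c$. Subtract the lower bound for $(i,-\theta)$ from the upper bound for $(i,\theta)$. By (12) and (13),
$$\theta z_t(i)\le R(i,\theta)+\sum_j(\theta C_{ij}+D_{ij})z_{t+1}(j)+2\delta(q_0+be)\cdot\gamma_{t+1},$$
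where
$$R(i,\theta):=\lambda\big(r(i,\theta)-r(i,-\theta)\big)+\delta\big(2\lambda-r(i,+)-r(i,-)\big).$$
The vector $q_0+be$ is nonnegative and supported by the high states, so the last term of the inequality is nonpositive. Hence, for both signs $\theta$,
$$\begin{aligned}\theta x_t&\le\omega\mathbf 1+\theta\big(M_\theta x_{t+1}+fz_{t+1}(\mathsf d)\big),\\ \theta z_t(\mathsf m)&\le\omega'+\theta\eta\,\mathbf 1^Tx_{t+1},\\ \theta z_t(\mathsf o)&\le\omega+\theta\,\pi x_{t+1},\\ \theta z_t(\mathsf d)&\le\omega+\theta\omega.\end{aligned}\tag{16}$$
In particular, $z_t(\mathsf d)\ge0$.

Let $J_t$ be the maximum in (13) for $q(\mathsf c,+)$ minus the minimum in (13) for $q(\mathsf c,-)$. Then
$$J_t=2\delta|z_t(\mathsf m)|+\kappa_+\gamma_t(\mathsf c,+)-\kappa_-\gamma_t(\mathsf c,-)+2\delta^2\gamma_t(s^*).$$
Since $\kappa_\pm(b\pm\delta)=\kappa$ and $\gamma_t(s^*)\le0$, the bounds (15) imply
$$J_t\le B+2\delta|z_t(\mathsf m)|+\kappa J_{t+1},\tag{17}$$
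where $B:=\kappa_+(\lambda-\delta)(\delta-4)+\kappa_-(\lambda+\delta)(\delta+4)$.

We record the cases of equality. Suppose that every $\gamma_t$ vanishes on the high states. Then an inequality in (16) is an equality whenever its pair is pushed in direction $\theta$ at time $t$. Likewise, (17) is an equality whenever $\mathsf c$ is pushed in direction $+$ at time $t$.

*Step 5: the condition for optimality.* Set $X:=J_0+\delta z_0(\mathsf o)$. By (13), playing the second action at stage $N$ and then following $\sigma$ gains at most
$$\phi(X):=\max_{l=\lambda\pm\delta}\big\{l(2\delta-G)+(1-l)X\big\}$$
over $\sigma$. This bound is attained by a suitable choice of the data at stage $N$, which does not affect the vectors $\gamma_t$. Define the rational numbers
$$X^*:=\frac{B+2\delta(\omega'+\eta n\omega)}{1-\kappa}+\delta\omega,\qquad G:=2\delta+\max_{l=\lambda\pm\delta}\frac{(1-l)X^*}{l}.$$
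Then $\phi$ is strictly increasing and $\phi(X^*)=0$.

*Step 6: if there is no positive word, then $\rho^{\rm st}\ge\delta$.* For $t\ge1$ choose a sign $\theta_t$ such that $\theta_t\mathbf 1^Tx_t=|\mathbf 1^Tx_t|$. Let
$$\xi_t:=\omega\mathbf 1+\theta_t\big(M_{\theta_t}x_{t+1}+fz_{t+1}(\mathsf d)-x_t\big)$$
be the slack in the first line of (16). Then $\xi_t\ge0$, and by (11), $\|\xi_t\|_1=n\omega-|\mathbf 1^Tx_t|$. The second line of (16) now gives
$$|z_{t-1}(\mathsf m)|\le\omega'+\eta n\omega-\eta\|\xi_t\|_1.$$
The sequence $(J_t)$ is bounded. Iterating (17), and using the third line of (16), we obtain
$$X\le X^*-2\delta\sum_{t\ge1}\eta\kappa^{t-1}\|\xi_t\|_1+\delta\,\pi x_1.\tag{18}$$

Set $\pi_t:=\pi M_{\theta_1}\cdots M_{\theta_{t-1}}$. Then $\pi_t\mathbf 1=0$ and $\|\pi_t\|_\infty\le\eta(n\eta)^{t-1}=\eta\kappa^{t-1}$. Multiplying the definition of $\xi_t$ by $\pi_t$ gives
$$\pi_tx_t=\pi_{t+1}x_{t+1}+(\pi_tf)\,z_{t+1}(\mathsf d)-\theta_t\pi_t\xi_t.$$
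Since $\pi_tx_t\to0$, summation yields
$$\pi x_1=\sum_{t\ge1}(\pi_tf)\,z_{t+1}(\mathsf d)-\sum_{t\ge1}\theta_t\pi_t\xi_t.\tag{19}$$
If there is no positive word, the first sum is nonpositive. Hence $\pi x_1\le\sum_t\eta\kappa^{t-1}\|\xi_t\|_1$, and (18) gives $X\le X^*$.

By Step 5, no deviation at a single stage is profitable in $\widehat{\mathcal P}$. Since $\widehat\lambda$ is bounded away from $0$, Bellman's principle implies that $\sigma$ is optimal in $\widehat{\mathcal P}$. Thus $\rho^{\rm st}\ge\delta$.

*Step 7: if there is a positive word, then $\rho^{\rm st}<\delta$.* Let $\theta_1,\dots,\theta_k$ be a positive word, and set $\theta_t:=+$ for $t=0$ and for $t>k$. Take $N=1$, and define $\widehat{\mathcal P}$ at each time $t\ge0$ as follows.

- The high states are absorbing and pay $0$.
- The pairs $1,\dots,n$ are pushed in direction $\theta_t$, the pair $\mathsf m$ in direction $\theta_{t+1}$, and the pair $\mathsf o$ in direction $+$.
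- The pair $\mathsf d$ is pushed in direction $+$ if $t=k+2$, and in direction $-$ otherwise.
- The action of $\sigma$ at $(\mathsf c,\pm)$ has payoff $-4\pm\delta$ and the transition (14), with the sign of $z(\mathsf m)$ replaced by $\theta_{t+2}$. The discounting at this state is $\lambda\mp\delta$, and the second action is unperturbed.

The corresponding inequalities in (16) are equalities. Hence $\xi_t=0$ and $\theta_t\mathbf 1^Tx_t=n\omega$, and so
$$\theta_{t+1}z_t(\mathsf m)=\omega'+\eta n\omega>0.$$
The sign of $z_{t+1}(\mathsf m)$ is therefore $\theta_{t+2}$. This means that $\mathsf c$ is pushed in direction $+$ at every time, so (17) and (18) are equalities too. Moreover, $z_t(\mathsf d)$ equals $2\omega$ for $t=k+2$ and $0$ otherwise. By (19),
$$X=X^*+2\delta\omega\,\pi M_{\theta_1}\cdots M_{\theta_k}f>X^*.$$

By Step 5, for suitable data at the first stage the second action is strictly profitable. Apply (3) with $\widehat{\mathcal P}$ as the unperturbed problem. It shows that this action remains profitable in $(1-\alpha)\widehat{\mathcal P}+\alpha\mathcal P$ for small $\alpha>0$. The latter problem is stage-dependent, and its distance from $\mathcal P$ is less than $\delta$. Thus $\rho^{\rm st}<\delta$.

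We have shown that $\rho^{\rm st}\ge\delta$ if and only if there is no positive word. Finally, one can check by linear programming whether $\sigma$ is the unique optimal strategy of $\mathcal P$. If it is not, then $\rho^{\rm st}=0$ and a positive word exists. An algorithm for the problems in which $\sigma$ is the unique optimal strategy would therefore contradict Theorem 6. ∎

The difference between Theorems 3 and 5 lies in what happens after a deviation. A history-dependent perturbation treats the two continuations separately, so the comparison splits into one maximization and one minimization. A stage-dependent perturbation must use the same data in both continuations, and the difference between their payoffs can then encode products of arbitrary matrices.

Theorem 5 concerns exact comparison only. We do not know the complexity of approximating $\rho^{\rm st}$, nor the smallest number of states for which the comparison is undecidable.
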